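# Very Efficient Identification of Random Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that a random context-free grammar can be recovered exactly, in polynomial time, from unparsed positive examples. The grammars are in Chomsky normal form. Each of their $n$ nonterminals has one terminal rule and $d\ge 3$ binary rules, and occurs $d$ times in each position of the right-hand sides. The alphabet is large in terms of $d$, but does not grow with $n$. Almost all these grammars are ambiguous and generate non-regular languages. We show that almost all of them can be computed, up to isomorphism, from their words of length $O(\log n)$, and that this order of length is optimal. Hence they are very efficiently identifiable on informant, and very efficiently measure identifiable for every polynomially bounded class of distributions. In particular, the examples may be generated by the grammar itself, with unknown rule probabilities bounded below by a given constant.

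**Key Words:** Learning Theory, Grammatical Inference

**Category:** I.2.6, F.4.2

## 1 Introduction

Can a learner find a grammar, in a feasible amount of time, by observing the sentences it generates? Context-free languages cannot be identified from arbitrary texts [Gold 67]. Random texts are more helpful, because the prolonged absence of a word becomes evidence against it [Horning 69], [Angluin 88], [Kapur and Bilardi 92]. A polynomial-time version of this idea is developed in [Fontani 01]. There a class is *very efficiently identifiable* if a polynomial-time learner converges after a number of examples polynomial in the length of the least index of the target. That paper proves that very efficient identification on informant carries over to random positive examples, provided their probabilities have an inverse polynomial lower bound.

Its examples of infinite identifiable classes are the finite languages, the cofinite languages and a family of disjoint languages. The class of all context-free grammars is not efficiently identifiable on informant, since a computable bound on the convergence time would decide grammar equivalence. The difficulty is also quantitative. Polynomially many bits of an informant describe only the words of logarithmic length, and an infinite language has to be inferred from these.

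For finite automata, short words are typically enough: almost every automaton can be reconstructed from its behaviour on words of logarithmic length [Trakhtenbrot and Barzdin 73]. We prove a theorem of this kind for context-free grammars. Fix $d\ge3$ and a sufficiently large finite alphabet. Consider the grammars in which each of $n$ nonterminals has one terminal rule and $d$ binary rules, and occurs $d$ times as a left symbol and $d$ times as a right symbol. For all but a vanishing fraction of them, the grammar is obtained up to isomorphism, in time polynomial in $n$, from any of the following:

(1) its informant;

(2) positive examples drawn from a polynomially bounded distribution;

(3) sentences drawn from the grammar, with arbitrary rule probabilities bounded below by a given constant.

To our knowledge, no earlier result gives exact polynomial-time identification of random recursive context-free grammars over a fixed alphabet. Random automata have been learned from weaker data than an informant [Freund et al. 97], [Cheng 26]. For general grammars, prediction is cryptographically hard even with membership queries [Angluin and Kharitonov 95]. Positive results assume access to the shapes of parse trees [Sakakibara 90], substitutability [Clark and Eyraud 07], [Clark 13], a bounded number of words or contexts characterizing each nonterminal [Yoshinaka 11], or a private terminal for each nonterminal [Clark and Fijalkow 20]. Here no parse is visible, and each terminal is shared by a constant fraction of the nonterminals. Learning random hierarchy models is studied in [Ren et al. 26] and [Parley et al. 26]. Those grammars are layered and generate finite languages, and the learners use the statistics of a prescribed distribution. Recovery up to isomorphism is called *strong learning* in [Clark 13].

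The proof starts from the observation that two parses of a short word can disagree on only a few nonterminals. Such disagreements occur all over the grammar, so the main task is to extract exact information in spite of them. As in distributional learning, we let sets of words stand for nonterminals. To discover new nonterminals we examine which factors can occur together in one word. Alternative rules make this graph a disjoint union, and concatenation makes it a join. The same principle underlies the recognition of read-once formulas [Golumbic et al. 06].

Section 3 establishes the properties of a random grammar that we need. Section 4 contains the reconstruction algorithm and the result on informants. Section 5 treats positive examples.

## 2 Preliminaries

Throughout, $d\ge3$ is fixed and $\Sigma$ is a fixed alphabet of $q$ letters. We write $\Sigma^{\le k}$ for the set of nonempty words of length at most $k$. Logarithms are in base 2 unless a base is shown.

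### 2.1 Grammars, paths and trees

**Definition 1** $\mathcal G_n$ is the set of grammars with nonterminals $1,\dots,n$ and start symbol $S=1$ such that:

(i) every nonterminal $A$ has one rule $A\to\lambda(A)$, with $\lambda(A)\in\Sigma$, and a list of $d$ rules of the form $A\to BC$;

(ii) every nonterminal occurs exactly $d$ times as $B$ and exactly $d$ times as $C$.

Two grammars are *isomorphic* if they differ by renaming the nonterminals other than $S$ and reordering the lists. A property holds for *almost all* $G\in\mathcal G_n$ if the fraction of grammars having it tends to 1 as $n\to\infty$.

$L(A)$ is the language derived from $A$, and $L_k(A)=L(A)\cap\Sigma^{\le k}$. We write $L(G)$ and $L_k(G)$ when $A=S$.

The *skeleton* of $G$ is the directed multigraph in which each rule $A\to BC$ contributes a *left edge* from $A$ to $B$ and a *right edge* from $A$ to $C$. We call $C$ the *right sibling* of the first edge, and $B$ the *left sibling* of the second. A *path* follows the directions of the edges and may repeat vertices. It is a *zigzag* if left and right edges alternate.

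A *parse* is a derivation tree, with any root, from which the terminal rules are omitted. All its nodes are thus labelled by nonterminals. Its *yield* is obtained by applying $\lambda$ to its leaves, and a node *spans* the part of the yield below it. There are at most $(4d)^k$ parses with a given root and at most $k$ leaves. *Pruning* a node, that is, turning it into a leaf, always gives another parse.

The *comb* of a path from $R$ to $A$ is the parse consisting of the path and its siblings. It shows that $R\Rightarrow^* uAv$, where $u$ lists the letters of the left siblings and $v$ lists those of the right siblings in reverse order. We call $(u,v)$ the *context* of the path.

The *ball* $\mathcal B(A,t)$ is the subgraph induced by the vertices at undirected distance at most $t$ from $A$. Cycles are undirected unless stated otherwise, and include loops and pairs of parallel edges. $F(A,t)$ is the union of the paths of length at most $t$ from $A$. We say that $A$ is *$t$-free* if these paths, including the empty one, have distinct ends. This holds exactly when $F(A,t)$ has no cycle.

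### 2.2 Identification paradigms

We use the paradigms of [Fontani 01], numbering words in length-lexicographic order. An indexed class of languages is *uniform* if membership is decidable in time polynomial in the lengths of the index and the word. The *informant* for a language is its characteristic sequence. A *learner* is a polynomial-time function from finite data sequences to indexes.

**Definition 2** A uniform class is in $EX^{v\text{-}eff}_{inf}$ if there are a learner and a polynomial $p$ with the following property. On the informant for a language with least index $i$, all guesses from step $p(|i|)$ onwards are one and the same index for that language.

**Definition 3** Let $\mathcal D$ be a class of distributions whose supports are the languages of a uniform class. The class is in $EX^{v\text{-}eff}_{meas}(\mathcal D)$ if a learner, given $\varepsilon>0$ and independent examples from any $\delta\in\mathcal D$, converges in the same sense within $p(|i|,1/\varepsilon)$ steps, with probability greater than $1-\varepsilon$. We call $\mathcal D$ *polynomially bounded* if, for one polynomial $\bar p$, the word numbered $x$ has probability at least $1/\bar p(x)$ whenever it is in the support.

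## 3 Random grammars: basic concepts

**Notation 1** The positive constants $K\ge1$, $E\in\mathbb N$, $\gamma\le1$ and $\eta$ depend only on $d$. They are chosen in the proof of Proposition 1. Put

$$D=\lceil K\log n\rceil,\quad \Lambda=\Lambda(n)=2D,\quad g=\lfloor\gamma\log n\rfloor,\quad r=\lceil\eta\log n\rceil,\quad m=6r+10,$$

$$\kappa=44(E+1),\quad \rho=42(\kappa+1),\quad t_0=2m,\quad t_1=\rho t_0,\quad t_2=\rho t_1 .$$

The constant $\eta$ is chosen last, and is so small that, for large $n$,

$$4\rho t_2\le g. \tag{1}$$

A vertex $A$ is *clean* if $\mathcal B(A,t_2)$ is a tree.

Occurrences of the same word in the yields of two parses pair off the corresponding leaves. Paired leaves are *matched* if they have the same label. A sequence $Y_1,\dots,Y_k$ of nonterminals *absorbs* a word $\alpha$ if

$$Y_1\cdots Y_i\Rightarrow^*\alpha'\lambda(Y_1)\cdots\lambda(Y_i)$$

for some $i\le k$ and some nonempty suffix $\alpha'$ of $\alpha$.

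**Definition 4** A grammar $G\in\mathcal G_n$ is *typical* if the following hold.

(T1) Every ball of radius $g$ has at most one cycle. Every connected subgraph of the skeleton with $k\le4\Lambda$ vertices has fewer than $k+E$ edges.

(T2) $S$ is clean. Every clean vertex is reached from $S$ by a zigzag of length at most $D$ through clean vertices.

(T3) Given two parses with at most $\Lambda$ leaves, and an occurrence of the same word in each yield, at most $r$ distinct nonterminals label the leaves of the unmatched pairs.

(T4) For every $(g-1)$-free vertex $B$ and every word $\alpha$ with $|\alpha|\le g/4$, there is a path from $B$, made of $2r+3$ left edges followed by $r+1$ right edges, whose left siblings do not absorb $\alpha$. The mirror statement also holds.

An edge at $A$ is *safe* if it is a bridge of $\mathcal B(A,g)$ and the component it cuts off from $A$ is a tree. This component is its *branch*. The next fact is immediate.

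**Fact 1** *Assume (T1). At most two edges at $A$ are not safe. If a safe edge enters $A$, every path in the ball that ends in its branch lies entirely in the branch, and so is determined by its endpoints. If a safe edge leaves $A$, the same holds for paths that start in its branch.*

**Proposition 1** *There is $q_0=q_0(d)\ge16d$ such that, if $q\ge q_0$, almost all $G\in\mathcal G_n$ are typical.*

**Proof** For a uniformly chosen grammar, the left edges, the right edges and the letters are independent. Each kind of edge is given by a uniform matching of $dn$ tails to $dn$ heads. The first two estimates below are standard for random regular graphs (see [Pinsker 73], [Lubetzky and Sly 10]).

*Expansion.* Fix one kind of edge and one direction. Let $1\le s\le n/2$ and $w=\lfloor(1+c)s\rfloor$. For a sufficiently small $c=c(d)>0$, the probability that some $s$ vertices have at most $w$ neighbours is at most

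$$\binom ns\binom nw\frac{\binom{dw}{ds}}{\binom{dn}{ds}}\le\Big[(s/n)^{1-c}(2e/c)^{cd}\Big]^s\le(s/n)^{s/2}.$$

Here we used $\binom{dn}{ds}\ge\binom ns^d$, $\binom nw\le\binom ns(n/s)^{cs}$ and $d\ge3$. The sum over $s$ tends to 0. So we may assume that, for both kinds of edges and both directions,

$$\text{every set of } s\le n/2 \text{ vertices has at least } (1+c)s \text{ neighbours.} \tag{2}$$

Put $K=2+2/\log(1+c/2)$.

*(T1).* Any $k\le n$ specified edges have specified heads with probability at most $(2/n)^k$. Describe a connected subgraph by the shape of a spanning tree, the directions and rule positions of the tree edges, the remaining edges, and the names of the vertices. The expected number of connected subgraphs with $k$ vertices and $k+j$ edges is then at most

$$4^k(4d)^{k-1}(2dk^2)^{j+1}n^k(2/n)^{k+j}\le(32d)^k(4dk^2)^{j+1}n^{-j}. \tag{3}$$

A ball of radius $g$ with two cycles contains such a subgraph with $j=1$ and $k\le4g+1$. Thus (T1) holds with probability $1-o(1)$ if $\gamma=1/(5\log(32d))$ and $E>8K\log(32d)+1$.

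*(T2).* An unclean vertex lies in a connected subgraph with $j=0$ and $k\le2t_2+1$. Choose $\eta$ so that (1) holds and (3) bounds the expected number of unclean vertices by $n^{\gamma/8}$. With probability $1-o(1)$ there are at most $n^{\gamma/4}$ of them and, by symmetry, $S$ is clean.

By Fact 1, some left edge leaving $S$ is safe. The zigzags of length $\lfloor g/2\rfloor$ beginning with it have at least $n^{\gamma/3}$ distinct ends. Their vertices are clean, since a cycle in the $t_2$-ball of one of them would lie either in the branch or in $\mathcal B(S,t_2)$.

Extend these zigzags one step at a time, discarding unclean ends. By (2), the number of ends grows by a factor of at least $1+c/2$ until it exceeds $n/2$, and then it stays above $n/2$. The same argument applies backwards from any clean vertex, starting with a safe right edge entering it. After $\lfloor D/2\rfloor$ steps the two sets intersect, which gives the required zigzag.

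*(T3).* Fix the skeleton, two parses and two intervals of leaves of equal length. Suppose that the unmatched pairs involve more than $r$ nonterminals. The graph formed by these pairs has no isolated vertex, so it has a spanning forest with more than $r/2$ edges. The two intervals therefore spell the same word with probability at most $q^{-r/2}$. There are at most $n^2(4d)^{2\Lambda}\Lambda^3$ choices. It suffices to take $q_0\ge16d$ with $(\eta/2)\log q_0>3+4K\log(4d)$.

*(T4).* Fix the skeleton, $B$ and $\alpha$. Extend each of the $d^{2r+3}$ paths of left edges by $r+1$ right edges, in any way. Since $B$ is $(g-1)$-free, the absorption events of these paths depend on the letters of disjoint sets of nonterminals. Hence they are independent.

Consider one path, with left siblings $Y_1,\dots,Y_{r+1}$. In a forest witnessing absorption we may assume that the last root $Y_i$ is not a leaf, by decreasing $i$ if necessary. There are at most $s(4d)^s$ choices of $i$ and of such a forest with $s$ leaves.

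The leaves have distinct labels, and each must have a prescribed letter: either a letter of $\alpha$ or some $\lambda(Y_j)$. If a leaf $Y_k$ is prescribed $\lambda(Y_j)$, then $j<k$, because $Y_i$ is expanded. Reveal the letters of $Y_1,\dots,Y_i$ in order, and then the others. This shows that the $s$ prescriptions hold with probability $q^{-s}$. So absorption has probability at most $\sum_{s\ge2}s(4d/q)^s<1/2$.

All the paths absorb $\alpha$ with probability at most $2^{-d^{2r+3}}\le2^{-n^{2\eta}}$. There are only polynomially many pairs $(B,\alpha)$, and the mirror statement is proved in the same way.

q.e.d.

These languages lie outside the scope of results on automata.

**Proposition 2** *If $q\ge q_0$, then for almost all $G\in\mathcal G_n$ the grammar is ambiguous and $L(G)$ is not regular.*

**Proof** By (2), the right edges form a strongly connected graph. There are $\Omega(n)$ clean vertices with disjoint sets of children. Each of them, independently and with probability at least $q^{-2}$, has two rules yielding the same pair of letters. This gives ambiguity.

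Almost always, every letter is $\lambda(C)$ for some $C$, and each $C$ is the sibling of a left edge. Joining such edges by paths of right edges, we see that every word is a suffix of a word of $L(G)$. If an automaton with $s$ states accepted $L(G)$, every word of length $k$ would be a suffix of a word of $L_{k+s}(G)$. Then $q^k\le(4d)^{k+s}$ for all $k$, which is false.

q.e.d.

## 4 Identification on informant

From now on $q\ge q_0(d)$. Our central result is the following.

**Theorem 1** *There is a deterministic algorithm $\mathcal R$, running in time polynomial in $n$, such that $\mathcal R(n,L_{\Lambda(n)}(G))$ is isomorphic to $G$ for almost all $G\in\mathcal G_n$.*

We need two tools. The first decides whether certain sentential forms are derivable. The second reads the rules of a nonterminal from its short words. Until the end of the proof of Theorem 1, $G$ is typical and (1) holds.

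### 4.1 Testing sentential forms

**Fact 2** *Let $X$ be a nonterminal, and let $\alpha,\beta$ be words of length at most $g/4$. There is $w\in L_m(X)$ such that every parse with yield $\alpha w\beta$ has a node labelled $X$ spanning exactly the displayed $w$.*

**Proof** Since $d\ge3$, some rule $X\to BC$ has two safe edges. Then $B$ and $C$ are $(g-1)$-free. Form a parse $T$ from this rule, the comb of the path given by (T4) for $B,\alpha$, and the mirror comb for $C,\beta$. It has $m$ leaves, with distinct labels. Let $w$ be its yield.

The leaves below $B$ are, in order, $r+1$ left siblings, the end of the path, and $2r+3$ right siblings. Let $T'$ be a parse with yield $\alpha w\beta$. By (T3), there is a matched leaf $p_1$ among these left siblings, and a matched leaf $p_2$ among the $r+1$ leftmost of these right siblings. Choose $p_4$ and $p_3$ symmetrically below $C$. Since $T'$ has at most $g/2+m$ leaves and contains $p_1$, it lies in $\mathcal B(X,g)$.

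The route in $T'$ from $p_1$ or $p_2$ to $p_3$ or $p_4$ gives a non-backtracking walk in this ball, from one branch to the other. Both branches are trees. So the walk begins by ascending to $X$ along the edges of $T$, and ends by descending from $X$ along the edges of $T$. Hence each $p_i$ has in $T'$ an ancestor $\nu_i$ labelled $X$, joined to it by the same edges as in $T$. Every $\nu_i$ uses the rule $X\to BC$, and $X$ does not occur below $B$ or $C$ in $T'$ (Fact 1). Thus two of the $\nu_i$ either coincide or have disjoint spans.

If $\nu_1\ne\nu_2$, at least $2r+3$ leaves of $T'$ lie between $p_1$ and $p_2$. In $T$ there are at most $2r+1$, so $\nu_1=\nu_2$. Symmetrically, $\nu_3=\nu_4$.

If $\nu_2\ne\nu_3$, each sibling lying between $p_2$ and $p_3$ in $T$ contributes a leaf between them in $T'$. So do the right child of $\nu_2$ and the left child of $\nu_3$. These are two leaves too many.

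All four ancestors are therefore one node $\nu$. Its leaves before $p_1$ descend from the left siblings preceding $p_1$, and these do not absorb $\alpha$. Hence the span of $\nu$ starts exactly where $w$ starts. Symmetrically, it ends where $w$ ends.

q.e.d.

An *instance* of a string $\varphi$ of letters and nonterminals is obtained by replacing each occurrence of a nonterminal $X$ with a word of $L_m(X)$.

**Corollary 1** *(i) If $X\ne X'$, then $L_m(X)\not\subseteq L(X')$.*

*(ii) Let $\varphi$ have at most two occurrences of nonterminals, with $|\varphi|+2m\le g/4$. If $R$ derives every instance of $\varphi$, then $R\Rightarrow^*\varphi$.*

**Proof** For (i), take $\alpha$ and $\beta$ empty in Fact 2. For (ii), let $\varphi=\alpha X\beta X'\zeta$; the other cases are simpler. For each $w'\in L_m(X')$, Fact 2 applied to $X$ gives $R\Rightarrow^*\alpha X\beta w'\zeta$. Now choose $w'$ by Fact 2 for $X'$ and the words $\alpha\lambda(X)\beta$ and $\zeta$.

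q.e.d.

Corollary 1 concerns words shorter than $g$, but most nonterminals are much farther than $g$ from $S$. The next fact bridges this distance.

**Definition 5** A path is *admissible* if it is a zigzag from $S$ of length at most $D$ in which no vertex occurs at two positions of the same parity. In particular, it repeats no edge. Its *$b$-tail* consists of its last $\kappa b$ edges, or of the whole path if it is shorter.

**Fact 3** *Let $\pi$ be admissible, with context $(u,v)$, and let $r\le b\le42t_2$. Let its $b$-tail start at $R$ and have context $(u',v')$. If $y\in\Sigma^{\le b}$ and $uyv\in L(G)$, then $R\Rightarrow^*u'yv'$.*

**Proof** We may assume that $\pi$ has more than $\kappa b$ edges, which we call *steps*. Let $T$ be its comb and $T'$ a parse of $uyv$ from $S$. Let $H$ be the subgraph formed by the edges used in $T$ or $T'$.

Let $J$ consist of $S$ and the vertices of in-degree at least 2 in $H$, and let $j$ edges of $H$ enter $J$. Every other vertex has exactly one incoming edge. So (T1) gives $j<E+|J|$. Since $j\ge2(|J|-1)$, we get $j\le2E+1$. Note that $\pi$ visits a vertex outside $J$ at most once.

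Consider a step leaving $P\notin J$, with sibling $Y$. A path in $H$ that begins with the edge from $P$ to $Y$ and avoids $J$ never meets $\pi$ again. Otherwise, following unique incoming edges backwards, we would find that $\pi$ uses that edge. Hence, if $J$ is reachable from $Y$, the first edge entering $J$ on the way from $P$ determines the step: go backwards from it until $\pi$ is met.

Call a step *private* if it leaves a vertex outside $J$ and $J$ is not reachable in $H$ from its sibling. At most $(j+1)+j\le4E+3$ steps are not private. The $b$-tail therefore contains a run of $11b$ consecutive private steps.

For a private step with sibling $Y$, the vertices reachable from $Y$ in $H$ form a tree $H_Y$ that avoids $\pi$. These trees are pairwise disjoint, and the only leaf of $T$ labelled in $H_Y$ is this sibling.

Apply (T3) to $u$ and to $v$. At most $2r$ nonterminals occur in unmatched pairs. So one of the last $2r+1$ siblings of the run occurs in $T'$. Following unique incoming edges upwards, we find in $T'$ a copy of the first $8b$ steps of the run.

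Call a step of this copy *exact* if its sibling node is a leaf, paired with the corresponding leaf of $T$. If a step is not exact, its sibling node spans a leaf, labelled in $H_Y$, which is unmatched or lies in $y$. This happens for at most $2r+b\le3b$ steps. So two consecutive steps are exact.

One of them has a left sibling and the other a right sibling. Hence the node $P$ at which they begin spans exactly $u''yv''$, where $(u'',v'')$ is the context of the part of $\pi$ from $P$ onwards. Adding the comb from $R$ to $P$ proves the claim.

q.e.d.

**Corollary 2** *With the notation of Fact 3, let $\varphi$ be nonempty and have at most two occurrences of nonterminals, with $|\varphi|+2m\le b$. The following are equivalent:*

*(i) every instance of $u\varphi v$ belongs to $L_\Lambda(G)$;*

*(ii) $R\Rightarrow^*u'\varphi v'$.*

**Proof** The instances have length at most $D+b\le\Lambda$, so (ii) implies (i). For the converse, apply Fact 3 and then Corollary 1(ii). The latter applies because $(\kappa+1)b\le g/4$ by (1).

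q.e.d.

### 4.2 Reading the rules of a nonterminal

Put $\mu=r+1$, and let $t\in\{t_0,t_1\}$.

**Definition 6** On input $W\subseteq\Sigma^{\le40t}$, the procedure $\mathcal U_t$ acts as follows.

(1) It fails if a word of $W$ has two disjoint occurrences of the same word of length $\mu$.

(2) It computes the *markers*. A marker is a word $x$ of length $\mu$ having an occurrence in some $z\in W$, $|z|\le10t$, with this property: if $z$ is cut between two letters of the occurrence, the resulting prefix cannot be completed to a word of $W$ with at most $4t$ letters. Write $x\prec x'$ if, in some word of $W$, $x$ occurs entirely before $x'$. Two markers are *adjacent* if they are related by $\prec$ in either order.

(3) It *splits* the set of all markers. To split a set, check that its graph has exactly $d$ components, and that the complement graph of each component has exactly two components. Order each such pair so that a marker of the first precedes a marker of the second. The $2d$ resulting sets are split recursively, down to depth $2t$. If any check fails, so does the procedure. Otherwise it has built a tree in which each internal node has $d$ ordered pairs of children.

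(4) It gives a letter to each node $C$ of depth between 1 and $t$. Let $B$ be the other member of its pair. Descend from $B$ by a zigzag of length $2\mu$, take a marker from the set found there, and take a shortest $z\in W$ containing it. If $C$ is the $i$-th left (right) sibling of the path from the root to $B$, it receives the $i$-th letter of $z$ from the left (right).

(5) It regards this tree as a grammar. For each of the $d$ pairs at the root, it returns the two sets of words of length at most $t$ derived from the members of the pair.

**Fact 4** *Run $\mathcal U_t$ on $L_{40t}(A)$.*

*(i) If $A$ is $40t$-free, it returns the pairs $(L_t(B),L_t(C))$ for the rules $A\to BC$.*

*(ii) If $A$ is not $t$-free, it fails.*

**Proof** All parses in this proof have root $A$ and at most $40t$ leaves. Put $F=F(A,40t)$.

Suppose first that $A$ is not $t$-free. By (T1), $F$ has exactly one cycle, which lies in the union of two paths of length at most $t$ from $A$. If the cycle is directed, going round it twice gives a comb of at most $5t$ steps with a repeated sibling. Expanding both copies to the same word of length $\mu$ makes step (1) fail.

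If the cycle is not directed, one vertex $Z$ has in-degree 2 in $F$, $A$ has in-degree 0, and all other vertices have in-degree 1. There are exactly two paths from $A$ to $Z$. Both have length at most $t$, and they separate at a vertex $Q$. If they leave $Q$ by the two edges of one rule, a parse with at most $2t+1$ leaves has two leaves $Z$. Again step (1) fails.

We now treat together case (i) and the remaining part of case (ii), in which the two paths leave $Q$ by different rules. In both cases no parse repeats a label. Call the length of a shortest path from $A$ to a vertex its *level*. Vertices of level greater than $t$, and their descendants, have unique incoming edges in $F$. In particular, distinct vertices of level $3t$ have disjoint sets of descendants. Every path of length $4t$ from $A$ passes through level $3t$.

*Locating markers.* Let $x$ be a marker, and take a parse of a word $z$ witnessing this. Suppose that two consecutive leaves of the occurrence have their lowest common ancestor at depth $k$. Pruning to the right of the cut between them completes the prefix with at most $k+1$ letters. So $k\ge4t$.

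The whole occurrence therefore lies below one node of depth $4t$, and hence below a node whose label $N(x)$ has level $3t$. Its $\mu$ leaves have distinct labels. By (T3) and uniqueness of incoming edges:

$$\text{in any parse, every occurrence of } x \text{ has a leaf below a node labelled } N(x). \tag{4}$$

In particular, $N(x)$ depends only on $x$.

*Existence of markers.* Every vertex $N$ of level $3t$ is some $N(x)$. Take a shortest path to $N$, followed by $6t$ left edges and $2\mu-1$ right edges. Its comb has at most $10t$ leaves, and $2\mu$ consecutive leaves lie below the last left edge. Let $x$ be spelled by the last $\mu$ of these.

A prefix ending inside $x$ includes the first $\mu$ of them. In a parse of any completion, one of those is matched. It lies below the same $6t$ left edges, so at least $6t$ leaves follow it. The completion thus adds at least $6t-2\mu>4t$ letters, and $x$ is a marker.

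*Splitting.* For $U$ of level at most $2t+1$, let $M(U)$ be the set of markers $x$ such that $N(x)$ is reachable from $U$ in $F$. It is nonempty. Let $U$ have level at most $2t$. Then $M(U)$ is the union of the sets $M(B)\cup M(C)$ over the rules $U\to BC$. If $x\in M(B)$ and $x'\in M(C)$, grafting the subtrees that witness $x$ and $x'$ gives a word of length at most $28t$ showing $x\prec x'$. So the markers of each rule form a connected set.

Suppose that $U$ is not on the cycle. Every path to a descendant of one of its children uses the edge to that child. So the $2d$ sets of its children are disjoint. By (4), markers of different rules are not adjacent, since a parse contains $U$ at most once. Thus $M(U)$ has $d$ components.

At $Q$, the two rules carrying the cycle share the markers of $Z$. The other rules are separated from them, and from each other, by the same argument. Thus $M(Q)$ has $d-1\ge2$ components.

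A disconnected graph has a connected complement. Hence the split of $M(U)$ produces exactly the sets of the children of $U$, whenever $U$ is off the cycle and each child is off the cycle or equal to $Q$. In case (ii) the recursion therefore reaches $M(Q)$, unless it has already failed, and fails there. In case (i) it builds the true tree of rules to depth $2t$, and (4) shows that the pairs are correctly ordered.

*Step (1) and the letters in case (i).* Two disjoint occurrences of a word of length $\mu$ would give unmatched pairs with $2\mu$ distinct labels, contrary to (T3). So step (1) does not fail.

In step (4), take a parse of $z$. By (4), the marker has a leaf below the end of the zigzag. The zigzag has $\mu$ siblings on each side, so the whole marker lies within the span of $B$. Since $z$ is shortest, all siblings of the path to $B$ are leaves. The letter assigned to $C$ is thus $\lambda(C)$.

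Finally, a word of length at most $t$ derived from a child of $A$ uses only nodes of depth at most $t$. So the output is correct.

q.e.d.

### 4.3 Main results for $EX^{v\text{-}eff}_{inf}$

Call $L_{2m}(X)$ the *profile* of $X$. It determines $\lambda(X)$ and $L_m(X)$. By Corollary 1(i), the profiles of distinct nonterminals are incomparable under inclusion. The algorithm uses profiles as names. It records a path by the sides of its edges and the profiles of its vertices and siblings.

**Definition 7** Let $\pi$ be admissible, with end $A$. Let $\pi^-$ be $\pi$ without its last two edges, and let $(u,v)$ be the context of $\pi^-$. Let $X$ and $X'$ be the left and right siblings of the two removed edges. If $\pi$ has fewer than two edges, remove them all and omit the missing siblings. For $t\in\{t_0,t_1\}$ put

$$W_t(\pi)=\{y\in\Sigma^{\le40t}:\text{ every instance of } uXyX'v \text{ is in } L_\Lambda(G)\}.$$

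**Fact 5** *Let the $42t$-tail of $\pi^-$ start at $R$. If each of $X,X'$ is the end of only one path of length at most $\rho t$ from $R$, then $W_t(\pi)=L_{40t}(A)$.*

**Proof** By Corollary 2, $y\in W_t(\pi)$ if and only if $R\Rightarrow^*u'XyX'v'$. This holds for $y\in L_{40t}(A)$. Conversely, a parse of this form has depth at most $\rho t$. So it reaches the displayed $X$ and $X'$ along $\pi$, and the leaves between them are exactly those of the node $A$. If a sibling is omitted, then $R=S$ and the corresponding end of the word takes its place.

q.e.d.

We can now describe the algorithm.

**Proof of Theorem 1** By Proposition 1 it suffices to treat typical grammars.

*Stage 1: exploration.* The profile of $S$ is part of the input. Starting with the empty path, process each admissible path $\pi$ as follows. If $\mathcal U_{t_1}$ fails on $W_{t_1}(\pi)$, discard $\pi$. Otherwise *accept* $\pi$, and run $\mathcal U_{t_0}$ on $W_{t_0}(\pi)$. Record the returned sets as profiles, and process all admissible extensions of $\pi$ by one of the edges found.

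We prove by induction that the end $A$ of an accepted path is $t_1$-free, and that the pairs returned for it are correct.

Suppose that $A$ is not $t_1$-free. We show that $W_{t_1}(\pi)=L_{40t_1}(A)$, so that $\pi$ is discarded by Fact 4(ii). This is clear for the empty path. Otherwise let $e$ be the last edge, from $P$ to $A$. The only cycle of $\mathcal B(A,g)$ lies in $F(A,t_1)$. The edge $e$ is not in $F(A,t_1)$, since $P$ is $t_1$-free and so lies on no closed path of length at most $t_1$. Hence $e$ is safe at $A$. The siblings $X,X'$ lie in its branch, and Facts 1 and 5 give the equality.

So all vertices of an accepted path are $t_1$-free. As $t_1=\rho t_0\ge40t_0$, Fact 5 gives $W_{t_0}(\pi)=L_{40t_0}(A)$. By Fact 4(i), the returned pairs are the profiles of the right-hand sides of the rules of $A$. This completes the induction.

If all vertices of $\pi$ are clean, they are $t_2$-free. As $t_2=\rho t_1$, Facts 5 and 4(i) show that $\pi$ is accepted. The zigzags of (T2) become admissible when closed portions of even length are deleted. Hence every clean vertex is the end of an accepted path, and its profile is recorded.

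*Stage 2: the remaining nonterminals.* Take every accepted path, with context $(u,v)$, all nonterminals $Z,Z'$ with recorded profiles, and all words $\alpha,\beta$ with $|\alpha\beta|\le3t_2$. For each choice compute

$$\{y\in\Sigma^{\le2m}:\text{ every instance of } u\,\alpha ZyZ'\beta\,v \text{ is in } L_\Lambda(G)\}. \tag{5}$$

Let $\mathcal F$ consist of the recorded profiles and of the sets (5) that contain a one-letter word.

By Corollary 2 with $b=42t_2$, a word $y\in\Sigma^{\le2m}$ belongs to (5) if and only if

$$R\Rightarrow^*u'\alpha ZyZ'\beta v'. \tag{6}$$

If $y$ is a letter, its leaf has some label $N$. Then (6) holds for every word of $L_{2m}(N)$. So every member of $\mathcal F$ contains a profile.

We claim that every profile belongs to $\mathcal F$. Let $N$ be any nonterminal, and choose a safe edge entering it. By symmetry, assume it comes from a rule $P\to NX'$. Choose also:

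- a rule $P'\to XP$;
- a path of length $t_2$ from some vertex $A$ to $P'$;
- a path of $t_2$ right edges from $X$ to some vertex $Z$;
- a path of $t_2$ left edges from $X'$ to some vertex $Z'$.

The resulting walks from $N$ to $A$, $Z$ and $Z'$ do not backtrack, and they begin with the safe edge. So these three vertices lie in its branch, at distance $t_2+2$ or $t_2+3$ from $N$. Their $t_2$-balls also lie in the branch. Hence they are clean.

The chosen paths give $A\Rightarrow^*\alpha ZNZ'\beta$ with $|\alpha\beta|=3t_2$. Consider (5) for these data and an accepted path to $A$. By (1), a parse witnessing (6) lies in $\mathcal B(N,g)$. By Fact 1, it reaches $Z$ and $Z'$ along the accepted path and then along the chosen paths. The leaves between them are therefore exactly those of the node $N$. So (5) equals $L_{2m}(N)$, as claimed.

Since profiles are pairwise incomparable, the minimal members of $\mathcal F$ are exactly the $n$ profiles.

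*Stage 3: the rules.* Take the minimal members of $\mathcal F$ as nonterminals, with $L_{2m}(G)$ as the start symbol. The letter of a nonterminal is the only one-letter word in its profile. By Corollary 1(ii),

$$A\to BC\text{ is a rule}\iff L_m(B)L_m(C)\subseteq L_{2m}(A).$$

No rule is repeated, since this would put two cycles in one ball. Thus we have recovered $G$ up to isomorphism.

On any input, Stage 1 processes at most $2d^{D+1}$ paths. All the other computations take time polynomial in this number and in $q^\Lambda$. Both are polynomial in $n$. For the finitely many $n$ violating (1), the algorithm may return nothing.

q.e.d.

A learner is not told $n$. A counting argument removes the need for it.

**Theorem 2** *There is a polynomial-time decidable set $\mathcal C$ of grammars, containing almost all members of $\mathcal G_n$, whose languages, indexed by codes of grammars, form a uniform class in $EX^{v\text{-}eff}_{inf}$. On the informant for $L(G)$, $G\in\mathcal C$, the learner converges to a grammar isomorphic to $G$.*

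**Proof** Call $G\in\mathcal G_n$ *recovered* if it has no repeated rule, its profiles are distinct, and $\mathcal R(n,L_{\Lambda(n)}(G))$ is isomorphic to $G$. This is decidable in polynomial time, because the profiles determine the only possible renaming.

Put a recovered $G$ in $\mathcal C$ unless a recovered grammar with $n'<n$ nonterminals has the same words up to length $\Lambda(n)$. Such a grammar would be isomorphic to $\mathcal R(n',L_{\Lambda(n')}(G))$. So $\mathcal C$ is decidable in polynomial time too.

A recovered grammar has exactly $(n-1)!\,(d!)^n$ isomorphic copies in $\mathcal G_n$. Since $|\mathcal G_n|=q^n\big((dn)!/(d!)^n\big)^2$, the numbers $I_n=|\mathcal G_n|/\big((n-1)!\,(d!)^n\big)$ satisfy

$$\frac{I_n}{I_{n-1}}=\frac{q\binom{dn}{d}^2}{(n-1)\,d!}\longrightarrow\infty .$$

Typical grammars are recovered, so there are $(1-o(1))I_n$ isomorphism classes of recovered grammars. They have distinct sets $L_{\Lambda(n)}(G)$. Each class with fewer nonterminals therefore excludes at most one of them from $\mathcal C$. As $\sum_{n'<n}I_{n'}=o(I_n)$, almost all grammars belong to $\mathcal C$.

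Let an index denote the language of the grammar it codes if that grammar is in $\mathcal C$. Otherwise let it denote $L(G_0)$, for a fixed $G_0\in\mathcal C$. Polynomial-time parsing makes this class uniform.

Given an initial part of an informant, let $k$ be the largest length up to which all words are decided. The learner runs $\mathcal R$ for $n=1,2,\dots$, as long as $\Lambda(n)\le k$. It returns the first result that belongs to $\mathcal C$ and agrees with the data up to length $k$. If there is none, it returns $G_0$. This takes time polynomial in $q^k$, hence in the length of the data.

Let $G\in\mathcal C\cap\mathcal G_n$. Once $k\ge\Lambda(n)$, the guess is always $\mathcal R(n,L_{\Lambda(n)}(G))$. This happens within $q^{\Lambda(n)+1}=n^{O(1)}$ steps. In particular, members of $\mathcal C$ with the same language are isomorphic. So, except for the single language $L(G_0)$, the least index of $L(G)$ has length at least $n$, and the convergence bound has the required form.

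q.e.d.

**Remark 1** Logarithmic length is necessary. There are at most $2^{2n}$ sets of words of length at most $\log_q n$, and $2^{2n}=o(I_n)$. From such words, any method recovers only a vanishing fraction of the grammars.

## 5 Measure identification

We pass to positive data by the method of Theorem 4 of [Fontani 01]: a short word that has not appeared for long enough is declared absent. We include the argument, which gives a logarithmic dependence on $1/\varepsilon$.

**Theorem 3** *For every integer $a\ge q$ there is a learner with the following property. Let $G\in\mathcal C\cap\mathcal G_n$, and let $\delta$ be any distribution with support $L(G)$ such that $\delta(w)\ge a^{-|w|}$ for all $w\in L(G)$. With probability greater than $1-\varepsilon$, the learner converges to a grammar isomorphic to $G$ within $n^{O(1)}\log(2/\varepsilon)$ examples.*

**Proof** For $k\ge1$ put

$$N_k=a^k\big(k\lceil\log(4q)\rceil+\lceil\log(1/\varepsilon)\rceil\big).$$

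After $N$ examples, take the largest $k$ with $N_k\le N$, guessing $G_0$ if there is none. Run the learner of Theorem 2, treating the observed words of length at most $k$ as $L_k(G)$. Since $q^k\le N$, this takes polynomial time.

The probability that some word of $L_k(G)$ is missing from the first $N_k$ examples is at most

$$2q^k\exp(-a^{-k}N_k)\le2\cdot4^{-k}\varepsilon .$$

The sum over $k\ge1$ is less than $\varepsilon$. Outside these events, the data passed to the learner of Theorem 2 are always correct. The guess is then constant and correct from step $N_{\Lambda(n)}$ onwards.

q.e.d.

**Corollary 3** *The class of Theorem 2 is in $EX^{v\text{-}eff}_{meas}(\mathcal D)$ in each of the following cases:*

*(i) $\mathcal D$ is any polynomially bounded class of distributions for it;*

*(ii) for a fixed $p>0$, $\mathcal D$ consists of the sentence distributions of the grammars of $\mathcal C$ under all choices of rule probabilities at least $p$, conditioned on termination.*

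*In both cases the final guess is isomorphic to the target grammar.*

**Proof** In (i), the number of a word $w$ is less than $q^{|w|+1}$. In (ii), $w$ has a derivation using $2|w|-1$ rules, so $\delta(w)\ge p^{2|w|}$. In both cases Theorem 3 applies with a suitable $a$.

q.e.d.

**Remark 2** We have not optimized $q_0(d)$ or the degrees of the polynomials, and the values given by the proof are very large. The proof uses $d\ge3$, and it uses condition (ii) of Definition 1 to approach each nonterminal from a direction free of short cycles. It remains open whether the languages are still identifiable when all right-hand sides are chosen independently, and how small the alphabet can be for a given $d$.
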